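# Sparse Sampling Kaczmarz–Motzkin Method with Linear Speedup in the Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparse sampling Kaczmarz–Motzkin (SSKM) method draws $\beta$ of the $m$ equations of a linear system and makes a Bregman projection onto the most violated one. We determine its iteration count on $m\times n$ random sign matrices up to logarithmic factors. Suppose that the solution is $s$-sparse, with nonzero entries comparable to the shrinkage threshold. Started from the row with the largest right-hand side, the exact-step method takes $\widetilde\Theta(s+m/\beta)$ iterations, provided this is below $n$ by a polylogarithmic factor. The upper bound holds for all such solutions simultaneously. Thus greedy sampling gives a speedup linear in $\beta$, up to $\beta\approx m/s$. On a square system, SSKM with $\beta=m/2$ needs $s\,\mathrm{polylog}(n)$ iterations. Both methods from which it is built need at least order $n/\log n$.

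## 1. Introduction

The Kaczmarz method [1] solves a consistent system
$$Ax=b,\qquad A\in\mathbb R^{m\times n},$$
by projecting onto one equation $\langle a_i,x\rangle=b_i$ at a time. Strohmer and Vershynin [2] obtained an explicit linear rate by drawing the row at random. To find sparse solutions, Lorenz, Schöpfer, Wenger and Magnor [3, 4] replaced orthogonal projections by Bregman projections for $f(x)=\lambda\|x\|_1+\frac12\|x\|_2^2$. This gives
$$x^*_{k+1}=x^*_k-t_ka_{i_k},\qquad x_{k+1}=S_\lambda(x^*_{k+1}),\tag{1.1}$$
where $S_\lambda$ is soft thresholding. The *exact step* $t_k$ makes $x_{k+1}$ satisfy equation $i_k$. The *inexact step* is $t_k=(\langle a_{i_k},x_k\rangle-b_{i_k})/\|a_{i_k}\|_2^2$. With random rows, (1.1) is the randomized sparse Kaczmarz (SRK) method, whose linear convergence was proved in [5].

Motzkin's method [6] uses the most violated row. The sampling Kaczmarz–Motzkin (SKM) method [7, 8] uses the most violated of $\beta$ random rows. Yuan, Zhang and Wang [9] put this rule into (1.1) and called the result SSKM. For normalized rows, they bounded the expected contraction of the Bregman distance by
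$$1-\frac{\beta}{\gamma_k}\cdot\frac{\tilde\sigma_{\min}^2(A)}{2m}\cdot\frac{|\hat x|_{\min}}{|\hat x|_{\min}+2\lambda}.\tag{1.2}$$
Here $|\hat x|_{\min}$ is the least nonzero modulus in the solution $\hat x$, and $\tilde\sigma_{\min}(A)$ is the constant in the error bound of [5]. The dynamic range $\gamma_k\in[1,\beta]$ depends on the unknown iterate. So (1.2) leaves open whether the gain over SRK is closer to $1$ or to $\beta$.

For SKM on Gaussian matrices, the estimate of Haddock and Ma [8] gains a factor of order $\log\beta$. Other work improves upper bounds through greedy rules [10, 11], averaging [12] or momentum [13]. Rates governed by the sparsity are known for different algorithms, which use it as a tuning parameter [14, 15]. To our knowledge, no matching upper and lower bounds were known for SSKM on a standard compressed sensing ensemble.

We prove such bounds for random sign matrices (Theorems 4.2 and 4.4). Table 1 summarizes them. On square systems, greedy sampling, thresholding and exact steps are all needed: dropping any one raises the count to nearly $n$.

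**Table 1.** Iterations to a fixed relative accuracy, up to powers of $\log(mn)$. The $s$ nonzero entries of $\hat x$ are of order $\lambda$ when $\lambda>0$. The last row is under the hypotheses of Theorem 4.2.

| Method | Selection rule | Iterations |
|---|---|---|
| SKM ($\lambda=0$) | any | at least $n$ |
| SSKM, inexact step | any | at least $n$ |
| SRK, exact step | uniform | at least $\min\{m,n\}$ |
| SSKM, exact step | most violated of $\beta$ | $s+m/\beta$ |

The mechanism is as follows. On a sign matrix, the first exact step puts all $n$ entries of $x^*$ just above the threshold. The next steps are then about $1/n$ times the residual, and little happens until the first row is used again. Meanwhile the residual of that row tracks $\|x_k\|_1$, so the greedy rule can detect it.

The difficulty in the upper bound is to show that entries of $x^*$ do not keep accumulating at the threshold. Rows are chosen adaptively and reused. A uniform deviation bound allows about $k\log(mn)$ such entries after $k$ steps, which is too many. Our main tool, Lemma 2.4, treats many points of a trajectory together. It implies that a trajectory on which the accumulation persists is nearly supported on few rows, and this in turn rules out the accumulation.

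Section 2 develops the probabilistic tools. Section 3 describes the method and analyzes one step. Section 4 proves the iteration bounds, and Section 5 concludes.

## 2. Preliminaries

### 2.1. Basic notions

From now on $A$ has independent uniform $\pm1$ entries, $m,n\ge2$, and $\ell=\log(mn)$. Its columns are $g_1,\dots,g_n$, and $g$ is an independent copy of a column. The letters $C,c$ denote positive absolute constants, which may change from line to line. We write $\|\cdot\|$ for the Euclidean or operator norm, $y_I$ for the restriction of $y$ to $I$, and $\mathbf 1_i$ for the $i$th unit vector.

For $y\in\mathbb R^m$, define
$$M(y,u)=\#\{j:|\langle g_j,y\rangle|\ge u\},\qquad Q(y,\eta)=\#\{j:\big||\langle g_j,y\rangle|-1\big|\le\eta\}.$$
Let $\bar M(y,u)$ and $\bar Q(y,\eta)$ be $n$ times the probabilities of the same conditions for $g$.

We call $y$ *$(q,\alpha)$-compressible* if deleting at most $q$ entries leaves a vector of norm at most $\alpha$. Put
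$$\nu_\eta(w)=\Big(\sum_i\min\{1,w_i^2/\eta^2\}\Big)^{1/2}.$$
This function is subadditive. If $\nu_\eta(w)\le V$, then $w$ is $(V^2,V\eta)$-compressible.

Let $X=\langle g,w\rangle$ and $u>0$. The Hoeffding and Paley–Zygmund inequalities give
$$\mathbb P(X\ge u)\le\exp\big(-u^2/(2\|w\|^2)\big),\qquad\mathbb P(X\ge\|w\|/2)\ge3/32.\tag{2.1}$$
The Kolmogorov–Rogozin inequality [22] gives
$$\sup_{u\in\mathbb R}\mathbb P(|X-u|\le4\eta)\le C/\nu_\eta(w).\tag{2.2}$$

**Lemma 2.1.** *With probability at least $1-C/(mn)$, the following hold.*

(i) *Every $p\times q$ submatrix of $A$ has norm at most $C\sqrt{(p+q)\ell}$.*

(ii) *$\|Av\|\ge\frac12\sqrt m\|v\|-C\sqrt\ell\|v\|_1$ for all $v\in\mathbb R^n$.*

(iii) *For all $q\ge1$, all $q$-sparse $y$ and all $u\in\mathbb R$,*
$$M(y,u)\le2\bar M(y,u)+Cq\ell,\qquad\bar M(y,u)\le2M(y,u)+Cq\ell.$$

*Proof.* (i) A fixed submatrix has norm at most $C(\sqrt p+\sqrt q+t)$ with probability at least $1-2\exp(-t^2)$ [19, Theorem 4.4.5]. Take $t^2=3(p+q)\ell$ and a union bound.

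(ii) This is trivial if $m\le C\ell$. Otherwise, with the required probability, $A/\sqrt m$ has restricted isometry constant at most $1/2$ at order $r=\lfloor cm/\ell\rfloor$ [20, Theorem 9.2]. Split $v$ into blocks of $r$ entries in order of decreasing modulus. The norms of all blocks but the first sum to at most $\|v\|_1/\sqrt r$. The triangle inequality gives (ii).

(iii) We use the Vapnik–Chervonenkis relative deviation bound [21, Theorem 5.1]. Suppose a class of sets has at most $\Pi$ traces on any $2n$ points. Then, with probability at least $1-2\delta$, the empirical and expected counts of every set are each at most twice the other plus $C\log(4\Pi/\delta)$. For a fixed support, our sets are unions of two halfspaces in $\mathbb R^q$. Sauer's lemma gives $\Pi\le m^q(2n+1)^{2q+2}$. Take $\delta=(mn)^{-2}$ and sum over $q\le m$. ∎

### 2.2. Tails of Rademacher sums

Let $J=\lceil16\ell\rceil$. Split $y=y^{\rm head}+y^{\rm tail}$, where the head consists of the $J$ entries of largest modulus. Define
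$$\sigma(y)=\|y^{\rm tail}\|,\qquad\theta(y)=\sigma(y)+(\|y^{\rm head}\|_1-1)_+ .$$
The next lemma says that, near the threshold $1$, the tail of $\langle g,y\rangle$ varies slowly on the scale $\theta(y)/\ell$.

**Lemma 2.2.** *Let $y\in\mathbb R^m$.*

(a) *If $0<\delta\le c\,\theta(y)/\ell$, then $\bar M(y,1-\delta)\le C\ell\,\bar M(y,1+\delta)+2$.*

(b) *If $y\ne0$ and $\eta>0$, then $\bar Q(y,2\eta)\le C\sqrt\ell\,\bar M(y,1-2\eta)/\nu_\eta(y)+2$.*

*Proof.* Order the entries by decreasing modulus, padding with zeros. Let $G_a=\{a,a+J,a+2J,\dots\}$ for $a\in[J]$. The entry with index $a+lJ$ dominates those with indices $(l+1)J+1,\dots,(l+2)J$. Hence
$$\|y_{G_a}\|^2\ge\sigma(y)^2/J,\qquad\nu_\eta(y_{G_a})^2\ge(\nu_\eta(y)^2-J)/J.\tag{2.3}$$
Write $X=\langle g,y\rangle=\sum_aX_a$ with $X_a=\langle g,y_{G_a}\rangle$. These variables are independent and symmetric. So at least $J/4$ of them are nonpositive, except with probability $\exp(-J/8)\le1/(2n)$. Averaging over $a$ shows that every event $E$ with $\mathbb P(E)\ge1/n$ admits an index $a$ with
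$$\mathbb P(E\cap\{X_a\le0\})\ge\mathbb P(E)/8.\tag{2.4}$$

(a) Let $d=(\|y^{\rm head}\|_1-1)_+$. Suppose first that $\sigma\ge d/(4\sqrt\ell)$. Then $2\delta\le\sigma/(2\sqrt J)$. Take $E=\{X\ge1-\delta\}$; we may assume $\mathbb P(E)\ge1/n$. By (2.4), $\mathbb P(X-X_a\ge1-\delta)\ge\mathbb P(E)/8$. Independently, $X_a\ge2\delta$ with probability at least $3/32$. Thus $\mathbb P(X\ge1+\delta)\ge c\,\mathbb P(E)$.

Suppose now that $\sigma<d/(4\sqrt\ell)$. Then $\delta\le d/(8J)$, and $\langle g,y^{\rm tail}\rangle\ge-d/2$ except with probability $1/n$. If this holds and $|X-1|\le\delta$, then
$$\langle g,y^{\rm head}\rangle\le\|y^{\rm head}\|_1-d/4.$$
Flipping a suitable head coordinate of $g$ therefore raises $X$ by at least $d/(4J)\ge2\delta$. Each sign vector arises from at most $J$ others in this way. So
$$\mathbb P(|X-1|\le\delta)\le J\,\mathbb P(X\ge1+\delta)+1/n.$$
In both cases, symmetry gives (a).

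(b) The claim is trivial if $\nu_\eta(y)^2\le2J$. Otherwise take $E=\{|X-1|\le2\eta\}$, and again assume $\mathbb P(E)\ge1/n$. Conditioning on $X-X_a$ in (2.4) and using (2.2), we get
$$\mathbb P(E)\le8\,\mathbb P(X-X_a\ge1-2\eta)\cdot C/\nu_\eta(y_{G_a}).$$
By symmetry of $X_a$, we have $\mathbb P(X-X_a\ge1-2\eta)\le2\,\mathbb P(X\ge1-2\eta)$. Now apply (2.3). ∎

### 2.3. Columns near the threshold

We first transfer Lemma 2.2(a) to the columns of $A$.

**Lemma 2.3.** *Assume the conclusions of Lemma 2.1. Let $y$ be $T$-sparse and $(q,\alpha)$-compressible with $q\ge1$. If $0<\delta\le c\,\theta(y)/\ell$, then*
$$\max\{M(y,1-\delta),\ \bar M(y,1-2\delta)\}\le C\ell\,M(y,1+\delta)+C\ell^2q+C\ell^3T\alpha^2/\delta^2.$$

*Proof.* Put $\mathcal E=\ell q+\ell^2T\alpha^2/\delta^2$. We claim that, for all $u$,
$$M(y,u)\le2\bar M(y,u-\delta)+C\mathcal E,\qquad\bar M(y,u)\le2M(y,u-\delta)+C\mathcal E.\tag{2.5}$$
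Fix a small constant $c'$. If $\alpha>c'\delta/\sqrt\ell$, then $\mathcal E\ge c'^2\ell T$, and Lemma 2.1(iii) gives (2.5).

Otherwise write $y=y'+y''$ with disjoint supports, where $y'$ is $q$-sparse and $\|y''\|\le\alpha$. By (2.1), $\bar M(y'',\delta/2)\le1$. By Lemma 2.1(i), the number $h=M(y'',\delta/2)$ satisfies $h\delta^2/4\le C\ell(T+h)\alpha^2$. For small $c'$, this gives $h\le C\mathcal E$. Now (2.5) follows from Lemma 2.1(iii) applied to $y'$ at level $u-\delta/2$.

Finally, (2.5) and Lemma 2.2(a) give
$$M(y,1-\delta)\le2\bar M(y,1-2\delta)+C\mathcal E,$$
$$\bar M(y,1-2\delta)\le C\ell\,\bar M(y,1+2\delta)+2\le C\ell\big(M(y,1+\delta)+\mathcal E\big).\qquad∎$$

For a general $T$-sparse vector, the error term in Lemma 2.3 exceeds $T$. The next lemma gets below $T$ by sharing the cost of one union bound among many points of a path.

**Lemma 2.4.** *With probability at least $1-C/(mn)$, the following holds for all choices of the data below.*

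*Let $T\le n$ and $R\ge C$ be integers. Let $y_0=0,y_1,\dots,y_T\in[-16,16]^m$, with consecutive vectors differing in at most one entry. Let $y^{a,v}$, for $a,v\in[R]$, be the vectors at $R^2$ distinct times. Let $1/n\le\eta_{a,v}\le\eta\le1$ and $I_0\subset I_1\subset\dots\subset I_R\subset[m]$. Suppose that*

(i) *$\bar Q(y^{a,v},2\eta_{a,v})\le T/R^2$ for all $a,v$;*

(ii) *for all $a$ and $v\ne v'$, the vector $w=y^{a,v}-y^{a,v'}$ is supported in $I_a$, and $\nu_\eta(w_{I_{a-1}^c})\ge R^4$.*

*Then $\min_{a,v}Q(y^{a,v},\eta_{a,v})\le C\ell^2T/R$.*

*Proof.* For $t\in[1,2]$, let $U_t(g)$ be the indicator that
$$\big||\langle g,y^{a,v}\rangle|-1\big|\le t\eta_{a,v}\quad\text{for some }(a,v).$$
Let $Z_t(g)$ be the number of indices $a$ such that
$$|\langle g,y^{a,v}-y^{a,v'}\rangle|\le2t\eta\quad\text{for some }v\ne v'.$$

By (i), $n\,\mathbb EU_2\le T$. By (ii), the event for index $a$ in $Z_2$ depends only on $g_{I_a}$. By (2.2), its probability given $g_{I_{a-1}}$ is at most $R^2\cdot C/R^4\le1/R$. Therefore
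$$\mathbb E\exp(Z_2)\le(1+2/R)^R\le C.$$

Round the entries of all $y_k$, and the numbers $\frac32\eta_{a,v}$ and $\frac32\eta$, to the nearest multiples of $n^{-3}$. Each $\langle g,y_k\rangle$ changes by at most $n^{-2}$. Since $n\ge R^2-1$ is large, the rounded versions $\tilde U,\tilde Z$ of $U_{3/2},Z_{3/2}$ satisfy
$$U_1\le\tilde U\le U_2,\qquad Z_1\le\tilde Z\le Z_2.$$
A rounded path is described by $T$ pairs (index, new value). Hence, for each $T$, there are at most $\exp(CT\ell)$ possible pairs $(\tilde U,\tilde Z)$.

For a fixed function $\varphi$, Markov's inequality gives
$$\mathbb P\Big(\sum_j\varphi(g_j)\ge n\,\mathbb E[\exp(\varphi(g))-1]+u\Big)\le\exp(-u).$$
Apply this to all $\tilde U$ and all $(\tilde Z-\ell)_+$, with $u=CT\ell$, and sum over $T$. Outside an event of probability $C/(mn)$, all admissible data satisfy
$$\sum_jU_1(g_j)\le CT\ell,\qquad\sum_j(Z_1(g_j)-\ell)_+\le n\exp(-\ell)\,\mathbb E\exp(Z_2)+CT\ell\le CT\ell.$$

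Suppose column $j$ is counted by $Q(y^{a,v},\eta_{a,v})$ for three values of $v$ with the same $a$. Then two of the inner products lie within $\eta$ of the same number $\pm1$, so $a$ is counted by $Z_1(g_j)$. Thus column $j$ is counted at most $U_1(g_j)(2R+RZ_1(g_j))$ times in all. It follows that
$$\sum_{a,v}Q(y^{a,v},\eta_{a,v})\le R(2+\ell)\sum_jU_1(g_j)+R\sum_j(Z_1(g_j)-\ell)_+\le CR\ell^2T.$$
Divide by $R^2$. ∎

## 3. Sparse sampling Kaczmarz–Motzkin method

Let $\hat x\ne0$ have $s$ nonzero entries, and let $b=A\hat x$. We write the method of [9] in the variable $y$ with $x^*=A^\top y$. All rows have the same norm, so normalizing them would not change the iterates $x_k$.

**Algorithm 1 (SSKM with exact step).** Set $y_0=0$ and $x_0=0$. For $k=0,1,\dots$:

1. Draw a uniform subset $\tau_k\subset[m]$ of size $\beta_k$, independently of the past.
2. Choose $i_k\in\tau_k$ maximizing $|\langle a_i,x_k\rangle-b_i|$, breaking ties arbitrarily.
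3. Let $t_k$ be the minimizer of least modulus of $t\mapsto\frac12\|S_\lambda(A^\top y_k-ta_{i_k})\|^2+tb_{i_k}$.
4. Set $y_{k+1}=y_k-t_k\mathbf 1_{i_k}$ and $x_{k+1}=S_\lambda(A^\top y_{k+1})$.

We take $\beta_k=\beta$ for $k\ge1$. For $0<\varepsilon<1$, define
$$K_\varepsilon=\min\{k:\|x_k-\hat x\|\le\varepsilon\|\hat x\|\},\qquad\kappa=1+\frac{\lambda}{\max\{|\hat x|_{\min},\ \varepsilon\|\hat x\|/\sqrt s\}},$$
$$s_*=s+\|\hat x\|^2/\lambda^2,\qquad H=m/\beta,\qquad W=s_*+H.$$
Since $\kappa-1\ge\lambda\sqrt s/\|\hat x\|$, we have
$$1\le s_*\le\kappa^2\|\hat x\|^2/\lambda^2.\tag{3.1}$$
Dividing $\hat x$ and $y$ by $\lambda$ reduces the case $\lambda>0$ to $\lambda=1$. We use this normalization in the lemmas and proofs, except where $\lambda$ is displayed.

### 3.1. Bregman distance

To each $y$ we attach $x=S_\lambda(A^\top y)$, the error $e=x-\hat x$ and the residual $\rho=Ae$. The Bregman distance from $x$ to $\hat x$ is
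$$D(y)=f(\hat x)-f(x)-\langle A^\top y,\hat x-x\rangle=\tfrac12\|x\|^2-\langle b,y\rangle+f(\hat x).$$
Its gradient is $\rho$, and Algorithm 1 is exact coordinate descent on $D$; see [16] for this viewpoint. In particular, $D_k=D(y_k)$ is nonincreasing, and $D_0=f(\hat x)\le s_*$.

The first estimate below is of the kind used in [5, 17]. The second is the cone argument of sparse regression [18].

**Lemma 3.1.** *For every $y$,*
$$\tfrac12\|e\|^2\le D(y)\le\tfrac12\|e\|^2+2\min\{\|e\|^2/|\hat x|_{\min},\ \sqrt s\|e\|\},\tag{3.2}$$
$$\|e\|_1\le3\sqrt{s_*}\|e\|+\langle y,\rho\rangle.\tag{3.3}$$
*In particular, $D(y)\le2\kappa\|e\|^2$ whenever $\|e\|\ge\varepsilon\|\hat x\|$.*

*Proof.* With $u=A^\top y-x\in\partial\|x\|_1$, we have
$$D(y)=\tfrac12\|e\|^2+\sum_j(|\hat x_j|-u_j\hat x_j).$$
Each summand lies in $[0,2|\hat x_j|]$. It vanishes unless $\hat x_j\ne0$ and $x_j\hat x_j\le0$, in which case $|e_j|\ge|\hat x_j|$. This proves (3.2). Next, convexity gives
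$$\langle y,\rho\rangle\ge f(x)-f(\hat x)\ge\|e\|_1-2\sqrt s\|e\|-\|\hat x\|\|e\|,$$
which proves (3.3). ∎

### 3.2. Sampling rule

Define $r=r(y)\ge0$ by $r^2=\mathbb E_\tau\max_{i\in\tau}\rho_i^2$, where $\tau$ is a uniform subset of size $\beta$.

**Lemma 3.2.** *For every nonempty $I\subset[m]$, we have $\|\rho_I\|^2\le(H+|I|-1)\,r^2$.*

*Proof.* The maximum over $\tau$ is at least the average over $\tau\cap I$, when that set is nonempty. Each $i\in I$ lies in $\tau$ with probability $1/H$. Given this, the mean of $|\tau\cap I|$ is at most $1+(|I|-1)/H$. By Jensen's inequality, $\rho_i^2$ has expected weight at least $1/(H+|I|-1)$ in the average. ∎

Write $r_k=r(y_k)$. For $k\ge1$, put $\xi_k=(\langle a_{i_k},x_k\rangle-b_{i_k})^2/r_k^2$, with $\xi_k=1$ if $r_k=0$. Given the past, $\xi_k$ has mean $1$, and it lies in $[0,H]$ by Lemma 3.2. By convexity, $\exp((\frac12-\xi_k)/H)$ has conditional mean at most $1$.

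Let $\mathcal K\subset\{1,\dots,T-1\}$ be a set of times such that membership of $k$ is decided before $\tau_k$ is drawn. Markov's inequality shows that, with probability at least $1-1/(mn)$,
$$\sum_{k\in\mathcal K}\xi_k\ge|\mathcal K|/2-H\ell.\tag{3.4}$$

### 3.3. Bregman projection procedure

From $y=0$, an exact step on a row with $b_i=0$ does nothing. If $b_i\ne0$, it gives
$$y=\operatorname{sign}(b_i)(1+|b_i|/n)\mathbf 1_i,\qquad x=b_ia_i/n.\tag{3.5}$$
In general, let $\Delta_i(y)$ be the decrease of $D$ under an exact step on row $i$.

**Lemma 3.3.** *Let $N\ge s$ and $\eta>0$. If $\|e\|_1\le N\eta$ and $Q(y,\eta)\le N$, then $\Delta_i(y)\ge\rho_i^2/(6N)$ for every $i$.*

*Proof.* At most $s+\|e\|_1/\eta\le2N$ entries of $A^\top y$ exceed $1+\eta$ in modulus. So at most $3N$ entries have modulus at least $1-\eta$. For $|t|\le\eta$, only these entries contribute to the curvature of $t\mapsto D(y-t\mathbf 1_i)$. Hence
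$$D(y-t\mathbf 1_i)\le D(y)-t\rho_i+\tfrac32Nt^2.$$
The choice $t=\rho_i/(3N)$ is allowed because $|\rho_i|\le\|e\|_1$. ∎

**Lemma 3.4.** *Assume the conclusions of Lemma 2.1, and let $\lambda\ge0$. If $y$ has at most $cn/\ell$ nonzero entries, then $\|y\|\le8(\lambda+\|x\|/\sqrt n)$.*

*Proof.* By (2.1), $\bar M(y,\|y\|/2)\ge3n/16$. Lemma 2.1(iii) then gives $M(y,\|y\|/2)\ge n/16$. Thus $\sqrt n\|y\|/8\le\|A^\top y\|\le\lambda\sqrt n+\|x\|$. ∎

## 4. Proof of the iteration bounds for the SSKM method

We begin with an error bound in terms of the greedy residual $r$.

**Lemma 4.1.** *Assume the conclusions of Lemma 2.1. If $m\ge Cs_*\ell$ and $\|y\|\le17$, then $\|e\|\le C\sqrt\ell\,r$. If $y$ is also $T$-sparse with $T\ge W$, then*
$$\|e\|_1\le Cr\big(\sqrt{W\ell}+\sigma(y)\sqrt T\big).$$

*Proof.* Lemma 2.1(ii) and (3.3) give
$$\tfrac12\sqrt m\|e\|\le C\sqrt\ell\|\rho\|+C\sqrt{s_*\ell}\|e\|.$$
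The last term is absorbed on the left, and $\|\rho\|^2\le2mr^2$ by Lemma 3.2. This proves the first claim. Lemma 3.2, applied to the head and the tail of $y$, gives
$$\langle y,\rho\rangle\le17\sqrt{H+J}\,r+\sigma(y)\sqrt{H+T}\,r.$$
Insert both estimates in (3.3). ∎

**Theorem 4.2 (Upper bound).** *There is an absolute constant $C_0$ such that, with probability at least $1-C/(mn)$, the matrix $A$ has the following property.*

*Let $\hat x\ne0$, $\lambda>0$, $\beta\in[m]$ and $\varepsilon\in(0,1)$ be arbitrary. Let $\Lambda\ge C_0\kappa\log(mn/\varepsilon)$ be an integer, and put*
$$T=\Big\lceil\Big(s+\frac{\|\hat x\|^2}{\lambda^2}+\frac m\beta\Big)\Lambda^{1010}\Big\rceil.$$
*Suppose that $m\ge C_0s_*\ell$ and $n\ge\Lambda T$. Then Algorithm 1 with $\beta_0=m$ satisfies $K_\varepsilon\le T$ with probability at least $1-5/(mn)$ over the samples.*

*Remark.* Sample sizes that vary with $k$ are part of the method in [9]. The choice $\beta_0=m$ costs only $m$ comparisons, because the initial residual is $-b$. The proof uses it only through $|b_{i_0}|=\|b\|_\infty$. With the constant choice $\beta=m/2$ used in [9], this equality holds with probability at least $1/2$.

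*Remark.* The exponent of $\Lambda$ is very large and has not been optimized, so the theorem is asymptotic. It counts projections rather than arithmetic operations. Each iteration also evaluates $\beta$ residuals, which can be done in parallel.

*Proof.* Fix $A$ satisfying the conclusions of Lemmas 2.1 and 2.4. We take $C_0$ so large that $\Lambda\ge2C\kappa\ell$ for every absolute constant $C$ that occurs.

**Step 0: basic estimates.** For $k\le T$, the vector $y_k$ is $T$-sparse, and $\|x_k\|\le\|\hat x\|+\sqrt{2D_0}\le\sqrt n$. Lemma 3.4 gives $\|y_k\|\le16$. Write $\sigma_k=\sigma(y_k)$ and $\theta_k=\theta(y_k)$, and put
$$B=\|b\|_\infty,\qquad D_*=D_0-B,\qquad p_k=1-\frac{D_k}{D_*},\qquad\omega=\sqrt{\frac{D_*}T},\qquad\zeta=\sqrt{\frac WT}.$$
Since $B\le\|\hat x\|_1$, we have $\frac12\|\hat x\|^2\le D_*\le s_*$. Hence $\omega\le\zeta\le\Lambda^{-505}$, and $D_*\ge1/(2\kappa^2)$ by (3.1).

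The sequence $p_k$ is nondecreasing and at most $1$. Lemmas 3.1 and 4.1 at $y=0$ give $D_0\le\Lambda B^2$. By (3.5),
$$p_1=B^2/(2nD_*)\ge n^{-2}.$$
For $1\le k\le T$, Lemma 2.1(i) shows that both $B$ and $\|b_{\operatorname{supp}y_k}\|$ are at most $C\sqrt{T\ell}\|\hat x\|$. Therefore
$$p_kD_*\le\langle b,y_k\rangle-B\le B(\|y_k^{\rm head}\|_1-1)+\|b_{\operatorname{supp}y_k}\|\sigma_k\le C\sqrt{T\ell D_*}\,\theta_k,$$
and so
$$\theta_k\ge p_k\omega/\Lambda.\tag{4.1}$$

For $h>0$, call a time $k\in\{1,\dots,T-1\}$ *$h$-fast* if
$$r_k^2\,\Delta_i(y_k)\ge\frac{hD_k}{T}\,(\langle a_i,x_k\rangle-b_i)^2\quad\text{for all }i,$$
and *$h$-slow* otherwise. At an $h$-fast time with $r_k>0$, we have $D_{k+1}\le(1-h\xi_k/T)D_k$.

Let $k_1=\lceil T/\Lambda^{22}\rceil$ and $k_0=2k_1+1$. With probability at least $1-5/(mn)$, inequality (3.4) holds for five sets: the intervals $[1,k_1]$ and $[k_1+1,2k_1]$, and the sets of $h$-fast times for $h=\Lambda^2,\Lambda^{12},\Lambda^{22}$. We assume this and $K_\varepsilon>T$, and derive a contradiction. The rest of the proof is deterministic.

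By Lemmas 3.1 and 4.1, for all $k\le T$,
$$0<D_k\le\Lambda r_k^2,\qquad\|e_k\|_1\le r_k\sqrt{\Lambda T}\,(\zeta+\sigma_k).\tag{4.2}$$
Also $\log(D_0/D_T)\le\log(4\kappa/\varepsilon^2)\le\Lambda/4$. So the sum of $\xi_k$ over the $h$-fast times is at most $\Lambda T/(4h)$. By (3.4),
$$\#\{h\text{-fast times}\}\le\Lambda T/h\qquad(h=\Lambda^2,\Lambda^{12},\Lambda^{22}).\tag{4.3}$$

**Step 1: a slow iterate is not compressible.** Let $k$ be $h$-slow, where $h\le p_k/(\zeta\Lambda^6)$. Put
$$N=\frac{Tr_k^2}{6hD_k},\qquad\eta_k=\eta_k(h)=h\Lambda^2\omega(\zeta+\sigma_k).$$
By (4.2) and $D_k\le D_*$, we have $N\ge T/(h\Lambda^2)\ge s$ and $\|e_k\|_1\le N\eta_k$. Since $k$ is slow, Lemma 3.3 forces
$$Q(y_k,\eta_k)>N\ge T/(h\Lambda^2).\tag{4.4}$$
From (4.1), $\sigma_k\le\theta_k$ and $\omega\le\zeta$, we get
$$\eta_k/\theta_k\le h\Lambda^4\zeta/p_k\le\Lambda^{-2}.\tag{4.5}$$

Take $\delta=\theta_k/\Lambda$. Then $M(y_k,1-\delta)>N$, while
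$$M(y_k,1+\delta)\le s+\|e_k\|_1/\delta\le s+N/\Lambda.$$
If $y_k$ is $(q,\alpha)$-compressible with $q\ge1$, Lemma 2.3 yields
$$\max\{N,\ \bar M(y_k,1-2\eta_k)\}\le\tfrac12N+\tfrac12\Lambda^5\big(s+q+T\alpha^2/\theta_k^2\big).$$
Together with (4.4), this gives
$$1\le h\Lambda^7\Big(\frac{s+q}T+\frac{\alpha^2}{\theta_k^2}\Big).\tag{4.6}$$
The choice $(q,\alpha)=(T,0)$ is always allowed, and it also gives
$$\bar M(y_k,1-2\eta_k)\le2\Lambda^5T.\tag{4.7}$$

**Step 2: escape from the first iterate.** For $h=\Lambda^{-8}\min\{1,p_k/\zeta\}$, inequality (4.6) fails with $(q,\alpha)=(T,0)$. So every time $k$ is fast for this $h$. As long as $p_k\le1/2$, we have
$$p_{k+1}\ge p_k+\frac{\xi_k}{2\Lambda^8T}\min\{1,p_k/\zeta\}.\tag{4.8}$$
By (3.4), the sum of $\xi_k$ over each of $[1,k_1]$ and $[k_1+1,2k_1]$ is at least $k_1/4$.

Suppose that $p_{k_1+1}\le\zeta$. Since $\xi_k\le H\le\zeta^2T$, each step in $[1,k_1]$ multiplies $p_k$ by at least $\exp(\xi_k/(4\Lambda^8T\zeta))$. The total factor is at least $\exp(1/(16\Lambda^{30}\zeta))>n^2$, which is impossible because $p_1\ge n^{-2}$.

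So $p_{k_1+1}>\zeta$. Summing (4.8) over the second interval and using (4.1), we obtain
$$p_k\ge\Lambda^{-31},\qquad\theta_k\ge\Lambda^{-32}\omega\qquad(k_0\le k\le T).\tag{4.9}$$
Consequently, Step 1 applies to every $h$-slow time $k\ge k_0$ with $h\le\Lambda^{22}$. At such a time, (4.5) gives $\eta_k/\theta_k\le\Lambda^{57}\zeta$.

**Step 3: the whole trajectory is compressible.** Let $R=\Lambda^{26}$ and $h\in\{\Lambda^{12},\Lambda^{22}\}$. Suppose that $\eta\in(0,1]$ bounds $\eta_k(h)$ at every $h$-slow time $k\ge k_0$. We claim that every $y_k$ with $k\le T$ is $(q,\alpha)$-compressible, where
$$s+q\le\Lambda^2T/h,\qquad\alpha=R^8\eta=\Lambda^{208}\eta.\tag{4.10}$$

First consider an $h$-slow time $k\ge k_0$. If $\nu_{\eta_k}(y_k)\le R^4$, then $y_k$ is $(R^8,R^4\eta_k)$-compressible. The right side of (4.6) is then at most $2\Lambda^{29+208+114}\zeta^2<1$, which is impossible. Hence $\nu_{\eta_k}(y_k)>R^4$. Lemma 2.2(b) and (4.7) give
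$$\bar Q(y_k,2\eta_k)\le T/R^2.\tag{4.11}$$
Note also that $\eta_k\ge\Lambda^2\omega^2\ge1/n$.

Let $I_0$ be the set of rows used before time $k_0$ or at $h$-fast times. Divide the $T$ steps into $R^2$ consecutive windows of at most $2T/R^2$ steps each. Start with $I=I_0$ and inspect the windows in order. For the window leading from $y_{k'}$ to $y_{k''}$, put
$$\phi(k)=\nu_\eta\big((y_k-y_{k'})_{I^c}\big),\qquad k'\le k\le k''.$$
If $\phi$ reaches $R^6$, mark the window and then add all rows used in it to $I$. Let $I_a$ be the set $I$ after the $a$th mark.

The function $\phi$ starts at $0$ and changes by at most $1$ per step. It can change from $k$ to $k+1$ only if $k\ge k_0$ and $k$ is $h$-slow. In the $a$th marked window, for $v\in[R]$, let $y^{a,v}$ be the iterate just before $\phi$ first reaches $2vR^4$. These iterates occur at $h$-slow times $k\ge k_0$, and their values of $\phi$ differ pairwise by at least $R^4$. By subadditivity of $\nu_\eta$, they satisfy condition (ii) of Lemma 2.4. With the widths $\eta_k$, they satisfy condition (i) by (4.11).

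If $R$ windows were marked, Lemma 2.4 would give one of these times with
$$Q(y_k,\eta_k)\le C\ell^2T/R\le T/\Lambda^{24},$$
contrary to (4.4). So fewer than $R$ windows are marked. By (4.3), the final set $I$ has
$$|I|\le k_0+\Lambda T/h+2T/R.$$

Outside this set, the iterate does not move in a marked window. In an unmarked window, its displacement outside $I$ has $\nu_\eta$ less than $R^6$. Summing over the windows gives $\nu_\eta((y_k)_{I^c})\le R^8$ for all $k\le T$. Thus $y_k$ is $(|I|+R^{16},R^8\eta)$-compressible, which proves (4.10).

**Step 4: two applications of Step 3.** Since $\sigma_k\le16$, we may first take $h=\Lambda^{22}$ and $\eta=\Lambda^{25}\omega$. Insert the resulting $(q,\alpha)$ into (4.6) at any $\Lambda^{12}$-slow time $k\ge k_0$. This gives
$$1\le\Lambda^{19}\big(\Lambda^{-20}+\Lambda^{466}\omega^2/\theta_k^2\big).$$
Hence $\sigma_k\le\theta_k\le\Lambda^{243}\zeta$ at all such times.

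We may therefore apply Step 3 again, with $h=\Lambda^{12}$ and $\eta=\Lambda^{258}\omega\zeta$. By (4.9), we now have $\alpha\le\Lambda^{498}\zeta\theta_k$ for $k\ge k_0$. At a $\Lambda^2$-slow time $k\ge k_0$, inequality (4.6) would read
$$1\le\Lambda^9\big(\Lambda^{-10}+\Lambda^{996}\zeta^2\big)\le\Lambda^{-1}+\Lambda^{-5}.$$
So every time in $[k_0,T-1]$ is $\Lambda^2$-fast. By (4.3), $T-k_0\le T/\Lambda$, a contradiction. ∎

After time $T$, the convergence is linear on the same time scale.

**Corollary 4.3 (Linear convergence).** *In Theorem 4.2, put $\kappa_0=1+\lambda/|\hat x|_{\min}$, and take $\varepsilon=(mn)^{-8}$ and $\Lambda\ge9C_0\kappa_0\ell$. With probability at least $1-6/(mn)$ over the samples,*
$$\|x_k-\hat x\|\le\exp\big(-k/(\Lambda^6T)\big)\|\hat x\|\qquad\text{for all }k\ge T.$$

*Proof.* Condition on the history up to $K=K_\varepsilon\le T$. By (3.2), $D\le2\kappa_0\|e\|^2$ everywhere. So $D_K\le(mn)^{-15}$ and $p_K\ge1/2$. By (4.1), Lemma 2.3 applies to $y_K$ with $\delta=1/n$ and $(q,\alpha)=(T,0)$. Since $M(y_K,1+\delta)\le s$, it gives
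$$M(y_K,1-\delta)\le N:=\Lambda^3T.$$

As long as $k\ge K$ and $\|y_k-y_K\|_1\le\delta/2$, we have $Q(y_k,\delta/2)\le N$, $\|e_k\|_1\le N\delta/2$ and $\|y_k\|\le17$. Lemmas 3.3 and 4.1 then give
$$\mathbb E[D_{k+1}\mid\text{past}]\le D_k-r_k^2/(6N)\le\exp(-1/T')D_k,\qquad T'=\Lambda^5T.$$
Apply the maximal inequality for nonnegative supermartingales. With probability at least $1-1/(mn)$,
$$D_k\le(mn)^{-14}\exp(-(k-K)/T')\tag{4.12}$$
until $y_k$ leaves this $\ell_1$ ball.

For $k\ge K$, we have $\|e_k\|<|\hat x|_{\min}$. So an entry of $x_k$ in the support of $\hat x$ keeps its sign, and it changes by exactly $|t_k|$ in step $k$. Thus $|t_k|\le\|e_k\|+\|e_{k+1}\|\le3\sqrt{D_k}$. By (4.12), the steps sum to at most $3(mn)^{-7}(1+2T')<\delta/2$. The iterate therefore never leaves the ball. The claim follows from (4.12), (3.2) and $\|\hat x\|\ge1/\kappa_0$. ∎

We turn to the matching lower bound.

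**Theorem 4.4 (Lower bound).** *Fix $\hat x\ne0$. With probability at least $1-C/(mn)$ over $A$, the following hold.*

(a) *For $\lambda>0$, any $\beta_0$ and any $k\le cn/\ell$, Algorithm 1 satisfies $\mathbb P(K_{1/2}\le k)\le k\beta/m$.*

(b) *For $\lambda\ge0$, exact steps with any choice of rows give $K_{1/2}\ge c\min\{n,\|\hat x\|^2/\lambda^2\}/\ell$. The minimum is $n$ when $\lambda=0$.*

(c) *Inexact steps with any choice of rows give $K_{1/2}\ge cn/(\kappa\ell)$, where $\kappa$ is taken at $\varepsilon=1/2$.*

*Remark.* By (a), (b) and (3.1), the median of $K_\varepsilon$ for $\varepsilon\le1/2$ is at least $c\min\{n,W\}/(\kappa^2\ell)$. So Theorem 4.2 is sharp up to a power of $\kappa\log(mn/\varepsilon)$. The first three rows of Table 1 follow from (b), (c) and (a), respectively.

*Proof.* Assume the conclusions of Lemma 2.1, and that $B=\|b\|_\infty\le2\sqrt\ell\|\hat x\|$. By (2.1), this has the stated probability. At $k=K_{1/2}$, we have $\|\hat x\|/2\le\|x_k\|\le2\|\hat x\|$.

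(a) Let $i$ be the first selected row with $b_i\ne0$, and let $y^\circ$ be the resulting iterate (3.5). Until row $i$ is selected again, $y_k=y^\circ+w$, where $w$ is $k$-sparse and $w_i=0$. Since $|y^\circ_i|>1$, inequality (2.1) gives
$$\bar M(y_k,1+\|w\|/2)\ge3n/32.$$
For $k\le cn/\ell$, Lemma 2.1(iii) gives $M(y_k,1+\|w\|/2)\ge n/32$. Hence $\|x_k\|\ge\sqrt n\|w\|/12$. The inequality $D(y_k)\le D(y^\circ)$ now yields
$$\tfrac12\|x_k\|^2\le\frac{b_i^2}{2n}+\langle b,w\rangle\le\frac{B^2}{2n}+12B\sqrt{k/n}\,\|x_k\|.$$
So $\|x_k\|\le25B\sqrt{k/n}<\|\hat x\|/2$ when $c$ is small. Therefore $K_{1/2}\le k$ requires row $i$ to appear in a later sample. Each later sample contains it with probability $\beta/m$.

(b) Let $k=K_{1/2}$; we may assume $k\le cn/\ell$. From $D_k\le D_0$, we get
$$\|\hat x\|^2/8\le\tfrac12\|x_k\|^2\le\langle b,y_k\rangle\le2\sqrt\ell\|\hat x\|\,\|y_k\|_1.\tag{4.13}$$
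Lemma 3.4 gives $\|y_k\|_1\le8\sqrt k(\lambda+2\|\hat x\|/\sqrt n)$, and (b) follows.

(c) The curvature of $D$ along a coordinate is at most $n$. So the inexact step $t=\rho_i/n$ lowers $D$ by at least $nt^2/2$. Hence (4.13) holds again at $k=K_{1/2}$, and
$$\|y_k\|_1\le\sqrt{2kD_0/n}\le2\sqrt{k\kappa/n}\,\|\hat x\|.$$
This proves (c). ∎

## 5. Conclusion

On random sign matrices, and in the range of Theorem 4.2, exact-step SSKM takes $s+\|\hat x\|^2/\lambda^2+m/\beta$ iterations, up to a power of $\kappa\log(mn/\varepsilon)$. When the nonzero entries are comparable to $\lambda$, greedy sampling gives a speedup linear in $\beta$, which saturates near $\beta=m/s$. The method achieves this without knowing $s$.

Several questions remain open. The power of $\kappa\log(mn/\varepsilon)$ is probably far from the truth. Our upper bound does not cover an arbitrary first row or noisy data. It would also be useful to treat Hadamard matrices, where all residuals can be computed in $O(n\log n)$ operations, so that fewer iterations would also mean less arithmetic.
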